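# Estimating Weak Tensor Factor Models with Bounded Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a tensor factor model with white noise of unknown covariance, weak factors are identified through lagged products, and lagged products need memory. We determine how much. Let $d$ be the number of entries of one observation, $T$ the length of the series and $\rho$ the ratio of factor variance to noise variance. We assume bounded ranks, a symmetric lag-one autocovariance, and $\rho$ between an inverse polynomial and an inverse polylogarithm of $d$. Algorithms keep $s$ bits between time points, make polylogarithmically many passes, and have unlimited computing time.

Up to logarithmic factors, and for $s$ at least the largest mode dimension, the optimal sample size is $d^2/(\rho^2s)$ for $s\le d$ when signal cancellation is allowed. It is $d^2/(\rho^2s^2)$ for $s\le\sqrt d$ in rank-one models of even order with equal dimensions. One formula interpolates between these cases, and a one-pass projection algorithm attains it.

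Both curves end at $\rho\approx\sqrt{d/T}$, the threshold of iterative projection. For one pass, equal dimensions, polynomially small $\rho$ and arbitrary cancellation, we prove that raising the memory from $d$ to $d^{1+c}$ improves this threshold by at most logarithmic factors. No lower bound uses a hardness conjecture.

## 1. Introduction

Transport flows, trade networks and brain images are recorded as long sequences of large arrays. One observation can have millions of entries, and its autocovariance is then too large to store. An estimator has to decide what to keep as it moves along the series.

Factor models are a standard way to reduce the dimension of such data. In the approach of Lam, Yao and Bathia (2011), the factors carry the serial dependence, and the noise is white with unknown covariance. Wang, Liu and Chen (2019) and Chen, Yang and Zhang (2022) developed this approach for matrices and tensors. Their model is
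$$\mathcal X_t=\mathcal M_t+\mathcal E_t,\qquad \mathcal M_t=\mathcal F_t\times_1U_1\times_2\cdots\times_KU_K,\qquad t=1,\dots,T, \tag{1.1}$$
where $U_k$ is $d_k\times r_k$ with orthonormal columns. The targets are the projections $P_k=U_kU_k^\top$. Write $d=\prod_kd_k$, and let $\rho=\lambda^2/\sigma^2$ be the ratio of factor variance to noise variance.

Chen, Yang and Zhang proposed two estimators. TOPUP uses all $d^2$ entries of the lagged product. TIPUP first takes the trace over all modes but one. This is much cheaper, but the trace can annihilate the signal, which is called *signal cancellation*. Han, Chen, Yang and Zhang (2024), hereafter HCYZ, added iterative projection. For bounded ranks, $\rho\le1$ and no cancellation, their estimator reaches the minimax rate once
$$\rho\gtrsim\sqrt{d/T}. \tag{1.2}$$
For $T\le d_k$, they derived a nearly matching polynomial-time lower bound from the hypergraphic planted clique conjecture.

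This leaves two questions. Can (1.2) be proved to be a barrier, without a conjecture, for a natural class of algorithms? And does protection against cancellation have an unavoidable cost?

We answer both for weak factors, with memory as the resource. Let $R$ be a proper subset of the modes such that the signal survives the trace over $R$, and put $d_R=\prod_{k\in R}d_k$. Under the conditions in the abstract, the optimal sample size with $s$ bits is, up to logarithmic factors,
$$T^*(s)\approx\frac{d^2}{\rho^2\,s\,\min(s,d_R)},\qquad \max_kd_k\le s\le d/d_R. \tag{1.3}$$
For $d_1=\dots=d_K=p$, this gives the following.

| Model | $\rho^2T^*(s)$ | Memory needed to reach (1.2) |
|---|---|---|
| Rank one, $K$ even | $d^2/s^2$ | $\sqrt d$ |
| Trace over $j\le K/2$ modes survives | $d^2/\{s\min(s,p^j)\}$ | $d/p^j$ |
| Arbitrary cancellation | $d^2/s$ | $d$ |

Thus cancellation squares the memory requirement.

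Our second main result is that the last curve becomes flat when it reaches (1.2). For one pass and $\rho=d^{-\gamma}$, memory $O(d\log d)$ suffices when $\rho^2T\ge Cd\log^2d$. Memory $d^{1+c}$ does not suffice when $\rho^2T\le cd/\log d$. So a logarithmic change in the sample size changes the required memory by a power of $d$.

*Related work.* The closest work is Dudeja and Hsu (2024), which uses communication complexity and hypercontractivity. For asymmetric tensor PCA, they show that the product of effective sample size, passes and memory must be at least of the order of the number of entries. They prove an analogue for a canonical correlation model with a sufficiently small signal. Dagan and Shamir (2018) treat small pairwise correlations, and Ding, Lin and Fang (2026) give low-memory algorithms for asymmetric tensor PCA. Section 3.3 explains how our bounds go beyond this product form.

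Our proofs borrow several ideas. Stopping a run when its posterior becomes too large is due to Raz (2017); see also Garg, Raz and Tal (2018). Parallel simulation of passes is used for two passes by Garg, Raz and Tal (2019), and for a constant number by Lyu, Tal, Wu and Yang (2023). Controlling posterior second moments by a matrix martingale follows the spirit of Eldan (2013). The upper bound combines the streaming power method (Mitliagkas, Caramanis and Jain, 2013; Hardt and Price, 2014) with the projection step of HCYZ.

Section 2 describes the model and the algorithm, and Section 3 states the results. Section 4 gives a general lemma on multi-pass algorithms, and Section 5 summarizes. The proofs are in the appendices.

## 2. Tensor Factor Model with Bounded Memory

### 2.1. Notation and preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_j$ for the $j$th singular value. $\mathrm{LSVD}_r$ returns the top $r$ left singular vectors. Put $[K]=\{1,\dots,K\}$ with $K\ge2$, $d_{\max}=\max_kd_k$ and $d_\emptyset=1$.

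For $A\subset[K]$, let $U_A=\bigotimes_{k\in A}U_k$, and let $\mathrm{mat}_A(\mathcal X)$ be the $d_A\times d_{A^c}$ unfolding. If the rows of a matrix are indexed by several modes, $\mathrm{mat}_k$ keeps mode $k$ as the row index and moves the others to the columns. The partial trace is the linear map with $\mathrm{Tr}_R(B\otimes B')=\mathrm{tr}(B')B$, where $B'$ acts on the modes in $R$. A Haar matrix is a uniformly distributed matrix with orthonormal columns.

### 2.2. Tensor factor model

Scale the data so that $\sigma=1$, and let $\rho\le1$. Put $x_t=\mathrm{vec}(\mathcal X_t)$ and $m_t=\mathrm{vec}(\mathcal M_t)$. Fix an integer $r_0\ge2$ and a sufficiently large constant $C_0$. The ranks are known and at most $r_0$. Constants $c,C$ may depend on $K,r_0,C_0$.

**Assumption 1.** Given the factor process, the $\mathcal E_t$ are independent centered Gaussian tensors with covariance matrices at most $I$.

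**Assumption 2.** $\mathbb E\|m_t\|^2\le C_0\rho$ for all $t$. There is a symmetric matrix $\Theta$, with range in that of $U_{[K]}$, such that for every interval $\mathcal T$ of $n$ time points,
$$\mathbb E\Big\|n^{-1}\sum_{t\in\mathcal T}m_{t-1}m_t^\top-\Theta\Big\|_F^2\le C_0^2\rho^2/n.$$

**Assumption 3.** For a given $R\subsetneq[K]$,
$$\sigma_{r_k}(\mathrm{mat}_k(\mathrm{Tr}_R\Theta))\ge\rho/C_0\quad(k\notin R),\qquad \sigma_{r_k}(\mathrm{mat}_k(\Theta))\ge\rho/C_0\quad(k\in R).$$

Let $\mathscr P_R$ be the class of models satisfying these assumptions. Let $\mathscr P_*$ be the subclass with $r_1=\dots=r_K=1$, which does not depend on $R$.

Assumption 2 covers, for example, independent stationary Gaussian autoregressive factors. It implies $\|\Theta\|_F\le2C_0\rho$. With $R=\emptyset$, Assumption 3 is the lag-one TOPUP condition of HCYZ, and it allows any cancellation. With $R=[K]\setminus\{k\}$, its first part is their TIPUP condition for mode $k$.

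### 2.3. Estimating procedures

An **$(s,J)$-algorithm** has at most $2^s$ states and reads $\mathcal X_1,\dots,\mathcal X_T$ in order, $J$ times. Each new state is a measurable function of the old state, the current tensor, the time, the pass number and a random seed. The output consists of projections $\widehat P_k$ of rank $r_k$, determined by the final state and the seed. The seed is independent of the data and is not counted as memory. Computing time is unrestricted.

For example, iterated TIPUP with one lag stores $O(d+d_{\max}^2)$ numbers and makes $O(\log d)$ passes.

The following procedure uses one pass. Let $m$ be a large constant. A *probe* for a set $A$ of modes is a Haar matrix of size $d_A\times(m\wedge d_A)$. Split the first half of the series into $N+2$ nearly equal blocks, where $N=\lceil C\log d\rceil$. The second half is the last block. We write "ave" for the average over those $t$ with both $t-1$ and $t$ in the current block.

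**Algorithm 1.** The inputs are $R$, the ranks, and an integer $q\le d_{R^c}$. Put $q'=q\wedge d_R$.

1. Draw Haar matrices $G$, $G'$ and $Q$ of sizes $d_{R^c}\times q$, $d_R\times q'$ and $q\times m$. Let $Y_t=G^\top\mathrm{mat}_{R^c}(\mathcal X_t)G'$. On each of the first $N$ blocks, replace $Q$ by an orthonormal basis for $\mathrm{ave}\,Y_t(Y_{t-1}^\top Q)$.
2. On the next block, for each $k\notin R$, take $\mathrm{ave}\,\mathrm{mat}_{R^c}(\mathcal X_t)G'(Y_{t-1}^\top Q)$ and contract the modes $R^c\setminus\{k\}$ with a probe. Let $\widetilde U_k$ be $\mathrm{LSVD}_{r_k}$ of the mode-$k$ unfolding.
3. On the next block, for each $k\in R$, take $\mathrm{ave}\,\mathcal X_{t-1}\otimes\mathcal X_t$. Contract both copies of each mode $j\notin R$ with $\widetilde U_j$. Contract the modes $R$ of $\mathcal X_{t-1}$ with one probe, and the modes $R\setminus\{k\}$ of $\mathcal X_t$ with another. Define $\widetilde U_k$ as in Step 2.
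4. On the last block, for each $k$, contract every mode of $\mathrm{ave}\,\mathcal X_{t-1}\otimes\mathcal X_t$, except mode $k$ of $\mathcal X_t$, with the corresponding $\widetilde U_j$. Let $\widehat U_k$ be $\mathrm{LSVD}_{r_k}$ of the mode-$k$ unfolding. Output $\widehat P_k=\widehat U_k\widehat U_k^\top$.

**Remark 2.1.** All contractions are applied before averaging. Step 1 uses $qq'$ coordinates of each observation, but it carries only the $q'\times m$ matrix $Y_{t-1}^\top Q$ across the lag. This is how a trace saves memory. In total, $O(q+d_{\max})$ numbers are stored.

## 3. Theoretical Properties

### 3.1. Error bound

**Theorem 3.1.** There is a constant $C_1$ such that, if $C_1\le q\le d_{R^c}$ and
$$\rho^2T\ge\frac{C_1d^2\log^2d}{q\,(q\wedge d_R)}, \tag{3.1}$$
then for every model in $\mathscr P_R$, with probability at least $0.9$, Algorithm 1 satisfies
$$\|\widehat P_k-P_k\|\le C\rho^{-1}\sqrt{d_k/T}\qquad\text{for all }k.$$
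It uses one pass, $C(q+d_{\max})\log(Td)$ bits, and polynomially many matrix operations.

This error has the order of the minimax lower bound in Theorem 3.5 of HCYZ. Limited memory raises the sample size at which estimation becomes possible, but it does not affect the rate beyond that point.

### 3.2. Computational lower bounds

We say that an algorithm *fails* on a class $\mathscr P$ if
$$\sup_{\mathscr P}\ \mathbb P\Big(\min_k\|\widehat P_k-P_k\|>1/2\Big)\ge0.9.$$

**Theorem 3.2.** Let $\min_kd_k\ge C$, $\ell=4J\log(Td)$ and $\bar s=3Js+\ell$. Suppose that $\rho\ell\le c$ and
$$\rho\,\ell^K\Big\{\sqrt{T\,\bar s\,(\bar s\wedge d_R)}+\bar s\Big\}\le c\,d. \tag{3.2}$$
Then every $(s,J)$-algorithm fails on $\mathscr P_R$. The same holds for $\mathscr P_*$, with $d_R$ replaced by $d$.

Let $T^*(s,J)$ be the least $T$ for which some $(s,J)$-algorithm achieves $\max_k\|\widehat P_k-P_k\|\le1/2$ with probability at least $0.9$ throughout the class.

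**Corollary 3.1.** Fix $\alpha\ge2$, and let constants also depend on $\alpha$. Suppose that $\min_kd_k\ge C$, $J\le\log^\alpha d$ and $d^{-\alpha}\le\rho\le\log^{-C}d$. If $Cd_{\max}\log d\le s\le d_{R^c}\log^\alpha d$, then on $\mathscr P_R$,
$$\log^{-C}d\ \le\ T^*(s,J)\,\frac{\rho^2s\,(s\wedge d_R)}{d^2}\ \le\ \log^Cd.$$
If also $s\le d_R\log^\alpha d$, the same bounds hold on $\mathscr P_*$, with $s\wedge d_R$ replaced by $s$.

If the last curve in the table continued beyond $s=d$, more memory would give a steady gain over (1.2). The next theorem shows that it does not continue.

**Theorem 3.3.** Let $d_1=\dots=d_K=p$, and let $\rho=d^{-\gamma}$ for a fixed $\gamma>0$. Put
$$\omega=\min(p,1/\rho)^{1/(2K+3)}.$$
For all sufficiently large $p$, if
$$\rho^2T\le cd/\log d\qquad\text{and}\qquad s\le\omega d,$$
then every $(s,1)$-algorithm fails on $\mathscr P_\emptyset$.

**Corollary 3.2.** In the setting of Theorem 3.3, with $C$ also depending on $\gamma$,
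$$cd/\log d\le\rho^2T^*(s,1)\le Cd\log^2d\qquad\text{for all }\ Cd\log d\le s\le\omega d.$$

Since computing time is unlimited, this flat stretch must eventually end.

**Proposition 3.1.** Let $d_1=\dots=d_K=p$ and $C\le q\le p$. If $\rho^2T\ge Cd^2/q^{2K-1}$, then a one-pass algorithm with $C(q^{2K}+p)\log(Td)$ bits attains the error bound of Theorem 3.1 on $\mathscr P_\emptyset$.

This algorithm uses exhaustive search. For any $\eta>0$, it improves on (1.2) by a power of $d$ with memory $d^{1+1/(2K-1)+\eta}$.

### 3.3. Comparisons

*Comparison between TOPUP and TIPUP.* By Corollary 3.1, a surviving trace over $R$ reduces the optimal sample size by the factor $s\wedge d_R$, up to logarithms. No nonlinear encoding of the past does better. A method that tolerates arbitrary cancellation needs memory comparable to a whole observation in order to work at (1.2).

*Comparison with planted clique bounds.* The lower bound of HCYZ restricts time, is conditional, and concerns short series with strong factors. Ours restrict memory, are unconditional, and concern long series with weak factors. Neither implies the other. In our hard instances each $x_t$ is exactly $N(0,I)$, so all information lies in the serial dependence.

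*Comparison with communication bounds.* Suppose each time point is held by a separate party who publishes about $b\ge p$ numbers. Publishing the sketches used in Proposition 3.1 succeeds at $\rho^2T\approx d^2/b^{2-1/K}$, far below $d^2/b$. Hence this reduction cannot prove Theorem 3.2 for $R=\emptyset$. One must use the fact that a streaming algorithm forgets its earlier states.

Theorem 3.3 goes further. Just below (1.2), it forces $s\rho^2T$ to exceed the number $d^2$ of autocovariance entries by a power of $d$. A bound of the product form in Dudeja and Hsu (2024) would require only $s\rho^2T\gtrsim d^2$.

## 4. A likelihood ratio bound for multi-pass algorithms

The following lemma does not involve tensors. Let $\theta$ have a prior $\Pi$ on a finite set. Given $\theta$, let $Z_1,\dots,Z_n$ be independent, with densities $1+F_{i,\theta}$ relative to fixed laws, where $|F_{i,\theta}|\le1$. Each $Z_i$ may consist of several time points. Write $\mathbb P$ for the joint law of $\theta$ and the data, and $\mathbb P_0$ for the joint law when all $F_{i,\theta}=0$.

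Consider a deterministic one-pass algorithm with at most $e^{\bar s}$ states, and let $S_i$ be its state after $Z_i$. Call a value $z$ of $S_i$ *rare* if $\mathbb P_0(S_i=z)<e^{-2\bar s}$. For weights $|w_j(\theta,z)|\le1$, define
$$h_i(\theta,z)=\mathbb E_0\Big[\sum_{j\le i}w_j(\theta,S_{j-1})F_{j,\theta}(Z_j)\ \Big|\ \theta,\ S_i=z\Big]. \tag{4.1}$$

**Condition $H(\bar s,\ell,\varepsilon)$.** For all such algorithms and weights, all $i\le n$, and all $z$ that are not rare,
$$\Pi\{\theta:h_i(\theta,z)>\varepsilon/2\}\le e^{-\ell}.$$

**Lemma 4.1.** Suppose $H(\bar s,\ell,1)$ holds with $\bar s\ge3Js+\ell$. For every $(s,J)$-algorithm, and every event $E$ determined by $\theta$ and the output,
$$\mathbb P(E)\le2\,\mathbb P_0(E)+32(2n)^Je^{-\ell}.$$

Condition $H$ concerns only a martingale under the null law. The lemma turns it into a multi-pass bound, with $\bar s$ and $\ell$ growing linearly in $J$.

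## 5. Summary

For weak tensor factors, the optimal trade-off between memory and sample size is determined by which traces of the autocovariance survive. A one-pass projection method attains it. Under arbitrary cancellation, the threshold of iterative projection is an unconditional one-pass barrier over a polynomial range of memory sizes.

Several cases remain open. The lower bounds use the unknown noise covariance, and they do not cover $\rho>1$. The upper bound assumes that $\Theta$ is symmetric. Theorem 3.3 is not proved for several passes or for rank one. The exact end of the flat stretch, between the bounds of Theorem 3.3 and Proposition 3.1, is not determined.

## Appendix A. Proof of Theorem 3.1

Let $\widehat\Sigma=\mathrm{ave}\,x_{t-1}x_t^\top$ on a block with $n$ terms. Suppose $W$ depends only on the seed and earlier blocks, and $\|W\|_F\le w$. Then
$$\mathbb E\langle W,\widehat\Sigma-\Theta\rangle^2\le Cw^2/n. \tag{A.1}$$
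Indeed, Assumption 2 bounds the signal-by-signal part. Given the factors and $W$, each of the other three parts averages centered uncorrelated terms. Their variances are at most $w^2\|m_{t-1}\|^2$, $w^2\|m_t\|^2$ and $w^2$.

Fix a small constant $\eta$, then take $m$ and $C_1$ large. A Haar matrix $\Omega$ of size $d_A\times j$ satisfies $\mathbb E\|(d_A/j)U_A^\top\Omega\Omega^\top U_A-I\|_F^2\le C/j$, with no error if $j=d_A$. So, with probability $0.99$, the matrices $G$, $G'$ and all probes satisfy
$$\|(d_A/j)U_A^\top\Omega\Omega^\top U_A-I\|\le\eta. \tag{A.2}$$

We use two facts. First, contracting a group $A$ of column modes of the signal with $\Omega$ multiplies $\sigma_{r_k}$ of its mode-$k$ unfolding by at least $\sigma_{\min}(\Omega^\top U_A)$. Second, by Wedin's theorem, if $M$ has the column space of $U_k$, then $\mathrm{LSVD}_{r_k}(M+\Delta)$ has projection error at most $2\|\Delta\|/\sigma_{r_k}(M)$. All noise bounds below follow from (A.1) and Markov's inequality, with total failure probability at most $0.05$.

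**Step 1.** Put
$$\tilde\rho=\rho qq'/d,\qquad B^\circ=\mathrm{Tr}_R[\Theta(I\otimes G'G'^\top)],\qquad B=G^\top B^\circ G.$$
Both matrices are symmetric, with rank at most $r=\prod_kr_k$. By (A.2), $\|B\|\le C\tilde\rho$ and
$$\|B^\circ-(q'/d_R)\mathrm{Tr}_R\Theta\|_F\le C\eta\rho q'/d_R. \tag{A.3}$$

Let $j$ be the largest index with $\Delta_j:=\sigma_j(B)-\sigma_{j+1}(B)\ge\eta\tilde\rho/r$. It exists by Assumption 3, and $\sigma_{j+1}(B)\le\eta\tilde\rho$. Let $V$ contain the top $j$ singular vectors of $B$.

Update $i$ orthonormalizes $BQ+N_i$ for a noise matrix $N_i$. By (A.1) with $w^2=q'$, simultaneously for all updates,
$$\|N_i\|^2+q\|V^\top N_i\|^2\le Cqq'\log d/n\le(C/C_1)\tilde\rho^2.$$
Here we used $n\ge cT/\log d$ and (3.1).

Corollary 1.1 of Hardt and Price (2014) applies when $\eta<1/2$ and
$$5\|N_i\|\le\eta\Delta_j,\qquad 5\|V^\top N_i\|\le\Delta_j\frac{\sqrt m-\sqrt{j-1}}{\tau\sqrt q}.$$
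It gives $\|(I-QQ^\top)V\|\le\eta$ after $O\{(\sigma_j(B)/\Delta_j)\log(q\tau/\eta)\}$ updates, except with probability $\tau^{-c}+e^{-cq}$. Taking $\tau$ to be a large constant, we obtain
$$\|B(I-QQ^\top)\|_F\le C\eta\tilde\rho. \tag{A.4}$$

**Step 2.** Let $k\notin R$. By Assumption 3, (A.2) and (A.3),
$$\sigma_{r_k}(\mathrm{mat}_k(B^\circ G))\ge c\tilde\rho\sqrt{d_{R^c}/q}.$$
The range of $B^\circ$ lies in that of $U_{R^c}$. So (A.2) and (A.4) give $\|B^\circ G(I-QQ^\top)\|_F\le C\eta\tilde\rho\sqrt{d_{R^c}/q}$. For small $\eta$, the displayed lower bound therefore also holds for $B^\circ GQ$, with a smaller $c$.

After the probe, the signal has $\sigma_{r_k}\ge c\tilde\rho\sqrt{d_k/q}$, and the noise has norm at most $C\sqrt{d_kq'/n}$. By (3.1), $\widetilde U_k$ has error at most $1/10$.

**Step 3.** For $k\in R$, the signal has $\sigma_{r_k}\ge c\rho\sqrt{d_k}/d_R$, and the noise is at most $C\sqrt{d_k/n}$. Since $qq'\le d_{R^c}^2$, condition (3.1) gives $n\rho^2\ge cC_1d_R^2$. The error is again at most $1/10$.

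**Step 4.** The signal has $\sigma_{r_k}\ge c\rho$, and the noise is at most $C\sqrt{d_k/T}$. This proves the error bound.

Finally, with probability $0.99$, all stored numbers are bounded by $(Td)^C$. Storing each with $C\log(Td)$ bits adds errors of at most $(Td)^{-10}$, which the noise bounds absorb. ∎

## Appendix B. Proof of Theorem 3.2

For $\mathscr P_*$, take $R=[K]$ throughout.

**Step 1: the instances.** Let the $g_k$ be independent and uniform on $\{\pm1\}^{d_k}$. Put $g_k'=g_k$ for $k\in R$, and let $g_k'$ be an independent copy for $k\notin R$. Let $\theta$ collect these vectors, with law $\Pi$. Define the unit vectors
$$a=d^{-1/2}\bigotimes_kg_k,\qquad b=d^{-1/2}\bigotimes_kg_k'.$$
Put $(a_i,b_i)=(a,b)$ for odd $i$, and $(a_i,b_i)=(b,a)$ for even $i$. With independent standard normal $f_i,f_i',f_i''$, set
$$m_{2i-1}=\sqrt\rho\,(f_ia_i+f_i'b_i),\qquad m_{2i}=\sqrt\rho\,(f_ib_i+f_i''a_i).$$
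Give the noise the covariance $I-\rho(aa^\top+bb^\top)$.

The lagged products are finitely dependent, and their means have period four. Hence Assumption 2 holds with $\Theta=\rho(ab^\top+ba^\top)/4$.

Suppose $|\langle g_k,g_k'\rangle|\le d_k/2$ for all $k\notin R$. This fails with probability at most $\sum_k4/d_k$. For $k\notin R$, we have $\mathrm{mat}_k(\mathrm{Tr}_R\Theta)=(\rho/4)V_1V_2^\top$, where each of $V_1,V_2$ has two unit columns with inner product at most $1/2$ in absolute value. Its second singular value is thus at least $\rho/8$. For $k\in R$, the rank is one and $\|\Theta\|_F\ge\rho/4$. So Assumption 3 holds.

The pairs $Z_i=(X_i,Y_i):=(x_{2i-1},x_{2i})$, for $i\le n=\lceil T/2\rceil$, are independent given $\theta$. Their density relative to $N(0,I_{2d})$ is $\varphi(\langle a_i,X_i\rangle,\langle b_i,Y_i\rangle)$, where
$$\varphi(x,y)=(1-\rho^2)^{-1/2}\exp\Big\{\frac{2\rho xy-\rho^2(x^2+y^2)}{2(1-\rho^2)}\Big\}.$$

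**Step 2: truncation.** Call a function of two arguments *degenerate* if its standard Gaussian mean in either argument is zero, for every value of the other. Double centering makes any function degenerate, and it increases $L^1$ and supremum norms by a factor of at most 4.

Fix a smooth even $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-3,3]$ and vanishes outside $[-6,6]$. Put $\chi_\ell(x,y)=\chi(x/\sqrt\ell)\chi(y/\sqrt\ell)$. Let $F^{(1)}=\rho xy\chi_\ell$, let $F^{(2)}$ be the double centering of $(\varphi-1-\rho xy)\chi_\ell$, and put $F=F^{(1)}+F^{(2)}$. All three are degenerate.

On the support of $\chi_\ell$, the function $\varphi-1-\rho xy$ and its first two derivatives in $(x/\sqrt\ell,y/\sqrt\ell)$ are $O(\rho^2\ell^2)$. Since $\rho\ell\le c$,
$$|F|\le1,\qquad|\partial_x\partial_yF|\le C\rho,\qquad|\partial_x\partial_yF^{(2)}|\le C\rho^2\ell. \tag{B.1}$$
The function $\varphi-1-\rho xy$ is itself degenerate. So Cauchy–Schwarz and the Gaussian tail bound give
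$$\mathbb E|1+F-\varphi|+\mathbb E|F^{(1)}-\rho xy|\le e^{-\ell} \tag{B.2}$$
under the standard Gaussian law. At a total variation cost of $ne^{-\ell}$, we may work in the setting of Section 4, with $F_{i,\theta}(Z_i)=F(\langle a_i,X_i\rangle,\langle b_i,Y_i\rangle)$.

**Step 3: Condition $H$.**

**Lemma B.1.** Let $F$ be any smooth degenerate function that is bounded, with bounded first and second derivatives, and satisfies $|\partial_x\partial_yF|\le\kappa_0$. For $\ell\ge2$, Condition $H(\bar s,\ell,\varepsilon)$ holds with
$$\varepsilon=C\kappa_0\ell^K\big\{\sqrt{n\bar s(\bar s\wedge d_R)}+\bar s\big\}/d.$$

*Proof.* Let $\nu\le e^\ell\Pi$ be a probability measure, and put $\kappa=C\kappa_0\ell^K/d$. Define
$$\Phi_j(x,y)=\int w_j(\theta,S_{j-1})F(\langle a_j,x\rangle,\langle b_j,y\rangle)\,d\nu(\theta).$$
Its mixed derivative matrix has the form $\int u(\theta)a_jb_j^\top d\nu$, with $|u|\le\kappa_0$.

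Under $\Pi$, we have $\mathbb Eaa^\top=\mathbb Ebb^\top=I/d$. The second moment matrix of $g_k\otimes g_k'$ has norm 1 for $k\notin R$, and at most $d_k$ for $k\in R$. Hence $\mathbb E(a^\top Wb)^2\le d_R\|W\|_F^2/d^2$. Lemma E.1 and duality give
$$\|\nabla_x\nabla_y\Phi_j\|\le\kappa,\qquad\|\nabla_x\nabla_y\Phi_j\|_F\le\kappa\sqrt{d_R}.$$

Let $S_{j-1/2}$ be the state between $X_j$ and $Y_j$, and put
$$\bar\Phi_j=\mathbb E_0[\Phi_j(X_j,Y_j)\mid S_{j-1},S_{j-1/2},Y_j].$$
Given these three variables, $X_j$ is independent of $S_i$ for $i\ge j$. Therefore $\int h_i(\theta,z)\,d\nu=\mathbb E_0[\sum_{j\le i}\bar\Phi_j\mid S_i=z]$.

Apply Jensen's inequality, and then Lemma E.2 to each pair conditionally on the earlier pairs. For $0<\beta\le c/\kappa$,
$$\mathbb P_0(S_i=z)\exp\Big\{\beta\int h_i(\theta,z)\,d\nu\Big\}\le\mathbb E_0e^{\beta\sum_{j\le i}\bar\Phi_j}\le\exp\{Cn\beta^2\kappa^2(\bar s\wedge d_R)\}.$$
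If $z$ is not rare, optimizing over $\beta$ gives $\int h_i(\theta,z)\,d\nu\le\varepsilon/2$. If the set $\{h_i(\cdot,z)>\varepsilon/2\}$ had prior mass above $e^{-\ell}$, conditioning $\Pi$ on it would give a contradiction. ∎

**Step 4: conclusion.** By (B.1), Lemma B.1 and (3.2), Condition $H(\bar s,\ell,1)$ holds. Let
$$E=\{\|\widehat P_kg_k\|^2\ge d_k/4\text{ for some }k\}. \tag{B.3}$$
This event contains $\{\min_k\|\widehat P_k-P_k\|\le1/2\}$. Under $\mathbb P_0$, the output is independent of $\theta$, so $\mathbb P_0(E)\le\sum_k4r_0/d_k$.

By Lemma 4.1 and (B.2), the probability of $E$ in the original model is at most $C/\min_kd_k$. Removing the few $\theta$ that violate Assumption 3 completes the proof. ∎

## Appendix C. Proof of Theorem 3.3

Use the instances and truncation of Appendix B, with $R=\emptyset$, $\ell=4\omega$ and $\bar s=\lceil\omega d\rceil$. Fix the seed. Since an algorithm can ignore data, we may take $T=\lfloor cd/(\rho^2\log d)\rfloor\ge\bar s$. Divide the pairs into $B\le2T/\bar s$ blocks of at most $\bar s$ pairs.

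Rename the independent sign vectors $g_1,\dots,g_{2K}$. For $A\subset[2K]$, put $g_A=\bigotimes_{k\in A}g_k$, and let $g=g_{[2K]}$. Then $\langle a_i,X_i\rangle\langle b_i,Y_i\rangle=\langle g,\xi_i\rangle/d$, where $\xi_i$ is $X_i\otimes Y_i$ or $Y_i\otimes X_i$.

By Lemma B.1, Condition $H$ holds on each block with $\varepsilon=C\rho\omega^{K+1}$. The definition of $\omega$ gives
$$\rho\ell\le\varepsilon\to0,\qquad B\varepsilon^4\le C\omega^{-3},\qquad\omega^{2K+2j}\le p^j\quad(j\ge1). \tag{C.1}$$
Call a variable *negligible* if its $L^1(\mathbb P_0)$ norm is at most $d^Ce^{-\ell}$.

**Step 1: a block acts as a linear measurement.**

**Lemma C.1.** Fix a block and its starting state. Let $L(\theta,z)$ be the likelihood ratio of its final state. Then
$$L(\theta,z)=1+(\rho/d)\langle g,v(z)\rangle+r(\theta,z)+e(\theta,z), \tag{C.2}$$
where $v,r,e$ have $\mathbb P_0$-mean zero for each $\theta$, the term $e$ is negligible, and
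$$\mathbb E_0vv^\top\preceq\bar sI,\qquad\|v\|\le C\bar s,\qquad|r|\le C\varepsilon^2.$$

*Proof.* Let $L_i$ be the likelihood ratio of the state after $i$ pairs of the block, and let $S$ be the final state. Telescoping with the Markov property gives
$$L-1=\mathbb E_0\Big[\sum_iL_{i-1}F_{i,\theta}(Z_i)\ \Big|\ \theta,S\Big].$$
By Lemma E.3(ii), $L_{i-1}=1+\varepsilon w_i(\theta,S_{i-1})$ up to a negligible term, with $|w_i|\le1$.

By (B.2), the contribution of $F^{(1)}$ with weight 1 is $(\rho/d)\langle g,v\rangle$ up to a negligible term, where $v=\mathbb E_0[\sum_i\xi_i\mid S]$. Jensen's inequality gives $\mathbb E_0vv^\top\preceq\bar sI$. For a unit vector $W$, we have $\mathbb E_0\exp(\langle W,\sum_i\xi_i\rangle/2)\le e^{\bar s/4}$. Hence $\|v(z)\|\le5\bar s$ unless $z$ is rare.

Let $r$ be the sum of the contributions of $F^{(2)}$ with weight 1, and of $F$ with weights $\varepsilon w_i$. Apply Lemma B.1 to each, with both signs of the weights. Outside an event of probability $Ce^{-\ell}$, we get $|r|\le C(\rho\ell\varepsilon+\varepsilon^2)\le C\varepsilon^2$.

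Now set $v$ to zero on rare states, set $r$ to zero on its exceptional event, and recenter both. These changes are negligible, since originally $\mathbb E_0\|v\|^2\le\bar sd^2$ and $|r|\le C\bar s$, and rare states have total probability at most $e^{-\bar s}$. Collect all negligible terms in $e$. ∎

**Step 2: posterior second moments.** Reveal the states at the ends of the blocks in order. After $b$ blocks, their joint likelihood ratio is $\Lambda_b(\theta)=\prod_{j\le b}L^{(j)}$, where $L^{(j)}$ is the ratio for block $j$. Say that $\theta$ is *alive* at $b$ if $\Lambda_j(\theta)\le e^\omega$ for all $j\le b$. Define
$$d\mu_b=\Lambda_b\mathbf 1\{\text{alive at }b\}\,d\Pi,\qquad M_{A,b}=\int g_Ag_A^\top d\mu_b,$$
and let $\tau$ be the first $b$ with $\max_{|A|=K}\|M_{A,b}\|>2$.

For $b<\tau$, partial traces give $\|M_{A,b}\|\le2$ for every $|A|\le K$. In particular, $\mu_b$ has mass at most 2. Also $\mu_b\le e^\omega\Pi$, so Lemma E.1 applies with $\omega$ in place of $\ell$.

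Put $H_D=\bigotimes_{k\in D}(g_kg_k^\top-I)$. Then
$$g_Ag_A^\top=\sum_{D\subset A}H_D\otimes I_{A\setminus D}, \tag{C.3}$$
and $\langle W,H_D\rangle$ has $L^2(\Pi)$ norm at most $2^{|D|/2}\|W\|_F$.

We claim that $\mathbb P_0(\tau\le B)\to0$. Fix $A$ with $|A|=K$. For $b\le\tau$, write $\mu=\mu_{b-1}$. Then $M_{A,b}\preceq M_{A,b-1}+\Delta_b$, where
$$\Delta_b=\int(L^{(b)}-1)\,g_Ag_A^\top d\mu.$$
Using (C.2), split this into martingale differences $\Delta_b^v+\Delta_b^r+\Delta_b^e$.

For a unit vector $x$, the covariance bound on $v$ and (C.3) give, conditionally on the past,
$$\mathbb E_0\|\Delta_b^vx\|^2\le\frac{C\rho^2\bar s}{d^2}\sum_{D\subset A}p^{K-|D|}\Big\|\int\langle g_A,x\rangle\,H_D\otimes g_{A^c}\,d\mu\Big\|_F^2.$$
For $D=\emptyset$, the squared norm is at most $\|M_{A,b-1}\|\|M_{A^c,b-1}\|\le4$. This is the key point: the complement $A^c$ also has size $K$. For $|D|=j\ge1$, Cauchy–Schwarz and Lemma E.1 bound the squared norm by $C\omega^{K+2j}\le Cp^j$.

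The sum over $D$ is therefore at most $Cd$. So the total predictable variation of $\sum_{b\le\tau\wedge B}\Delta_b^v$ has norm at most $C\rho^2T/d\le Cc/\log d$. Cauchy–Schwarz and Lemma E.1 also give $\|\Delta_b^v\|\le C\rho\omega^{2K}\bar s/d\le C\omega^{-2}$.

Next, $\|\Delta_b^r\|\le C\varepsilon^2$, with total predictable variation at most $C\omega^{-3}$. Finally, $\mathbb E_0\sum_{b\le\tau\wedge B}\|\Delta_b^e\|\le Bd^Ce^{\omega-\ell}\to0$.

The matrix Freedman inequality (Tropp, 2011) concerns a symmetric $d\times d$ martingale started at zero, with increments of norm at most $U$ and predictable variation of norm at most $V$. It bounds the probability that the top eigenvalue ever reaches $t$ by $d\exp\{-t^2/(2V+2Ut/3)\}$. Apply it to the first two parts with $t=1/4$. Since $M_{A,0}=I$, the claim follows for small $c$.

The mass of $\mu_\tau$ is at most $d^{-1}\mathrm{tr}(M_{A,\tau-1}+\Delta_\tau)\le3+\|\Delta_\tau^e\|$. Consequently,
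$$\mathbb P(\tau\le B,\ \theta\text{ alive at }\tau)\le3\,\mathbb P_0(\tau\le B)+o(1)\to0. \tag{C.4}$$

**Step 3: information accumulates slowly.** Let $b\le\tau$. For block $b$, put $\Gamma=\mathbb E_0vv^\top/\bar s$, so that $0\preceq\Gamma\preceq I$ and $\mathrm{tr}\,\Gamma\le C\bar s$. By (C.3),
$$\int g^\top\Gamma g\,d\mu=\sum_{D\subset[2K]}\int\langle\mathrm{Tr}_{D^c}\Gamma,H_D\rangle\,d\mu.$$
For $|D|\le K$, expanding $H_D$ gives $\|\int H_D\,d\mu\|\le2^{K+1}$. Such a term is at most $C\bar s$.

For $|D|=K+j$, we have $\|\mathrm{Tr}_{D^c}\Gamma\|_F^2\le p^{K-j}\,\mathrm{tr}\,\Gamma$. By Lemma E.1 and (C.1), the term is at most $C\omega^{K+j}(p^{K-j}\bar s)^{1/2}\le C\bar s$. Thus
$$\int g^\top\Gamma g\,d\mu\le C\bar s. \tag{C.5}$$

Let $\psi(x)=x\log x-x+1$ on $[0,e^\omega]$, extended linearly with slope $\omega$. Then $\psi\ge0$, and $\psi(x)\ge(\omega-1)x$ for $x>e^\omega$. Take $0<x\le e^\omega$ and $u=u_0+e\ge-1$. Then
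$$\psi(x+xu)-\psi(x)-\psi'(x)xu\le\min(xu^2,\,2\omega e^\omega|u|)\le4xu_0^2+4\omega e^\omega|e|.$$
The first inequality uses $\psi''(y)\le1/y$ and $\psi'\le\omega$. The second follows by separating the cases $|e|\le|u_0|$ and $|e|>|u_0|$.

Apply this with $x=\Lambda_{b-1}$, $u=L^{(b)}-1$, and $e$ from (C.2). Sum up to $\tau'$, the minimum of $\tau$, $B$ and the time at which $\theta$ dies. The linear terms have mean zero, so (C.5) gives
$$\mathbb E_0\psi(\Lambda_{\tau'})\le CB(\rho^2\bar s^2/d^2+\varepsilon^4)+o(1)\le C\omega/\log d.$$
Hence
$$\mathbb P(\theta\text{ dies by time }\tau\wedge B)=\mathbb E_0[\Lambda_{\tau'}\mathbf 1\{\Lambda_{\tau'}>e^\omega\}]\le C/\log d. \tag{C.6}$$

**Step 4: conclusion.** By (C.4) and (C.6), the event $\mathcal G=\{\tau>B,\ \theta\text{ alive at }B\}$ has $\mathbb P(\mathcal G)\to1$. Moreover,
$$\mathbb E\big[\|\widehat P_kg_k\|^2\mathbf 1_{\mathcal G}\big]=\mathbb E_0\big[\mathbf 1\{\tau>B\}\,\mathrm{tr}(\widehat P_kM_{\{k\},B})\big]\le2r_0.$$
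So the event (B.3) has probability tending to zero. The proof ends as in Appendix B. ∎

## Appendix D. Proofs of Proposition 3.1 and the corollaries

*Proof of Proposition 3.1.* Contract each mode with a $p\times q$ Haar matrix $G_k$. On the first third of the series, accumulate the full lagged product of the sketches, which has $q^{2K}$ entries. By (A.2), its signal has all mode-wise singular values $\sigma_{r_k}$ at least $c\rho(q/p)^K$.

Condition on a factor path with $\mathrm{ave}\|m_t\|^2\le C$ and with sampling error in Assumption 2 at most $C/\sqrt T$. Such paths have probability at least $0.99$. By the Gaussian and Hanson–Wright inequalities, the noise in a fixed unit direction exceeds $u$ with probability at most $Ce^{-cT(u^2\wedge u)}$.

Since $T\ge q$, a net bounds the total error by $C\sqrt{q/T}$ over all unit product tensors. The same holds, with a larger constant, over all unit tensors of Tucker ranks at most $2r_0$. The least squares fit of the correct Tucker ranks therefore has Frobenius error at most $C\sqrt{q/T}$. It gives the sketched loading spaces within $1/10$, with bases $\widehat V_k$.

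On the second third, apply Step 4 of Algorithm 1 with $G_j\widehat V_j$ in place of $\widetilde U_j$. The signal is at least $c\rho(q/p)^{K-1/2}$ and the noise is at most $C\sqrt{p/T}$, so the error is at most $1/10$. Repeat Step 4 on the last third with these estimates. Rounding is handled as in Appendix A. ∎

*Proofs of Corollaries 3.1 and 3.2.* For the upper bounds, use Theorem 3.1 with $q=d_{R^c}\wedge\lfloor cs/\log d\rfloor$, noting that $\log T=O(\log d)$.

In Corollary 3.1, the bound on $\rho$ gives $\rho\ell\le c$ and $\rho\ell^K\bar s\le cd/2$. Theorem 3.2 then gives the lower bound. In Corollary 3.2, the lower bound is Theorem 3.3. ∎

## Appendix E. Technical lemmas

**Lemma E.1.** Let $\Pi$ be uniform on a sign cube. Let $\nu\le e^\ell\Pi$ have mass at most 2, with $\ell\ge2$. If $f$ is a polynomial of degree at most $D$, then
$$\int f^2d\nu\le2e(2\ell)^D\int f^2d\Pi.$$

*Proof.* Hölder's inequality bounds the left side by $2e\|f\|_{L^{2\ell}(\Pi)}^2$. Apply Bonami's inequality $\|f\|_q\le(q-1)^{D/2}\|f\|_2$ (O'Donnell, 2014, Chapter 9). ∎

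**Lemma E.2.** Let $X,Y$ be independent standard Gaussian vectors. Let $\Phi(x,y)$ be smooth and degenerate, with bounded first and second derivatives. Suppose $H=\nabla_x\nabla_y\Phi$ satisfies $\|H\|\le\kappa$ and $\|H\|_F\le\kappa_F$ everywhere. If $S=S(X)$ takes at most $e^{\bar s}$ values, then for $|\beta|\kappa\le c$,
$$\mathbb E\exp\{\beta\,\mathbb E[\Phi(X,Y)\mid S,Y]\}\le\exp\{C\beta^2\min(\kappa_F^2,\bar s\kappa^2)\}.$$

*Proof.* The Maurey–Pisier inequality (Pisier, 1986) states that $\mathbb E\Psi(f(X))\le\mathbb E\Psi(\frac\pi2\langle\nabla f(X),X'\rangle)$ for convex $\Psi$, centered $f$ and an independent copy $X'$. Applying it in $x$ and then in $y$ gives
$$\mathbb Ee^{\beta\Phi}\le\mathbb E\exp\{(\pi^2\beta/4)X'^\top H(X,Y)Y'\}\le e^{C\beta^2\kappa_F^2}.$$
The last step uses $\mathbb Ee^{tX'^\top HY'}=\prod_j(1-t^2\sigma_j(H)^2)^{-1/2}$. Jensen's inequality gives the first bound.

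For a unit vector $u$, the map $x\mapsto\langle u,\nabla_y\Phi(x,y)\rangle$ is centered and $\kappa$-Lipschitz. By Gaussian concentration and Jensen's inequality, its mean given $S=z$ is at most $\kappa\sqrt{2\log(1/p_z)}$, where $p_z=\mathbb P(S=z)$.

So $y\mapsto\mathbb E[\Phi(X,y)\mid S=z]$ is centered and has this Lipschitz constant. Gaussian concentration in $Y$ now bounds the desired expectation by $\sum_zp_z^{1-\beta^2\kappa^2}\le e^{\bar s\beta^2\kappa^2}$. ∎

For the next lemma, consider a one-pass algorithm as in Section 4. Define $\widehat L_0=1$ and
$$L_i'=\mathbb E_0[\widehat L_{i-1}(1+F_{i,\theta}(Z_i))\mid\theta,S_i],\qquad\widehat L_i=L_i'\,\mathbf 1\{L_i'\le1+\varepsilon\}.$$
The run is *stopped* at the first $i$ with $L_i'(\theta,S_i)>1+\varepsilon$. By induction,
$$\mathbb P(S_i=z,\text{ not stopped before }i\mid\theta)=L_i'(\theta,z)\,\mathbb P_0(S_i=z). \tag{E.1}$$

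**Lemma E.3.** Suppose $H(\bar s,\ell,\varepsilon)$ holds with $\varepsilon\le1$ and $\bar s\ge\ell$.

(i) We have $L_i'\le4$. If $z$ is not rare, then $\Pi\{L_i'(\cdot,z)>1+\varepsilon\}\le e^{-\ell}$.

(ii) The likelihood ratio $L_i$ of $S_i$ satisfies $\mathbb E_0(|L_i-1|-\varepsilon)_+\le Cne^{-\ell}$.

*Proof.* Use the weights $w_j=\widehat L_{j-1}/2$ in (4.1). The Markov property and induction give $L_i'\le1+2h_i$. This proves (i).

By (i) and (E.1), the total stopping probability $\delta$ is at most $8ne^{-\ell}$. Both $L_i-\widehat L_i$ and $1+2h_i-\widehat L_i$ are nonnegative, with $\mathbb P_0$-mean at most $\delta$. Thus $\mathbb E_0|L_i-1-2h_i|\le2\delta$.

Condition $H$, used with both signs of the weights, gives $|2h_i|\le\varepsilon$ except with probability $3e^{-\ell}$. Since $|h_i|\le n$, part (ii) follows. ∎

*Proof of Lemma 4.1.* Fix the seed. Let $W_{j,u}$ list the states after $Z_u$ and after $Z_n$ in each of the first $j$ passes. For $\mathcal I\subset[n]$, let $\mathbb P_{\mathcal I}$ be the law in which $F_{i,\theta}$ is replaced by zero for $i\notin\mathcal I$. Condition $H$ holds for all these laws, because weights may vanish.

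We prove by induction on $j$ that, for all $\mathcal I$ and $u$, and all events $E$ determined by $(\theta,W_{j,u})$,
$$\mathbb P_{\mathcal I}(E)\le2\,\mathbb P_0(E)+\delta_j,\qquad\delta_0=0,\quad\delta_j=n(2\delta_{j-1}+32e^{-\ell}). \tag{E.2}$$
The case $j=0$ is trivial. The case $j=J$ gives the lemma.

Let $\zeta=(\zeta_1,\dots,\zeta_j)$ be a list of starting states, with $\zeta_1$ the true initial state. Let $\mathcal A_\zeta$ be the one-pass algorithm that runs the $j$ passes in parallel from $\zeta$, and also retains their states after $Z_u$. Denote its state by $S_i^\zeta$. The real run agrees with $\mathcal A_\zeta$ for exactly one $\zeta$: the one for which the first $j-1$ parallel runs end at $\zeta_2,\dots,\zeta_j$.

Stop each $\mathcal A_\zeta$ as in Lemma E.3, under $\mathbb P_{\mathcal I}$ and with $\varepsilon=1$. A value of $W_{j,u}$ determines $\zeta$ and $S_n^\zeta$. So (E.1) gives
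$$\mathbb P_{\mathcal I}(E,\text{ the real run is never stopped})\le2\,\mathbb P_0(E).$$
It remains to bound the probability that the real run is stopped at a given $i$.

Let $\beta_\theta(\zeta,z)$ be the $\mathbb P_{\mathcal I}$-probability, given $\theta$, that $Z_{i+1},\dots,Z_n$ carry the first $j-1$ current states in $z$ to $\zeta_2,\dots,\zeta_j$. Let $\beta_0(\zeta,z)$ be the null counterpart. On the real run, both depend on $(\zeta,z)$ only through $W_{j-1,i}$. Define the event
$$\mathcal B=\{\beta_\theta>4\beta_0\}.$$

Put $\mathcal I'=\mathcal I\cap\{i+1,\dots,n\}$. The probability of a value of $W_{j-1,i}$ factors into a term for the first $i$ observations and a term for the rest. Hence its likelihood ratio under $\mathbb P_{\mathcal I'}$ is $\beta_\theta/\beta_0$. By the induction hypothesis,
$$4\,\mathbb P_0(\mathcal B)\le\mathbb P_{\mathcal I'}(\mathcal B)\le2\,\mathbb P_0(\mathcal B)+\delta_{j-1}.$$
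Thus $\mathbb P_0(\mathcal B)\le\delta_{j-1}/2$. A second use of the induction hypothesis gives $\mathbb P_{\mathcal I}(\mathcal B)\le2\delta_{j-1}$.

By (E.1) and $L_i'\le4$, the probability of stopping at $i$ outside $\mathcal B$ is at most
$$16\sum_{\zeta,z}\mathbb P_0(S_i^\zeta=z)\,\beta_0(\zeta,z)\,\Pi\{L_i'(\cdot,z)>2\}.$$
The products $\mathbb P_0(S_i^\zeta=z)\beta_0(\zeta,z)$ sum to one. By Lemma E.3(i), the states that are not rare contribute at most $16e^{-\ell}$. There are at most $2^{3Js}\le e^{\bar s}$ pairs $(\zeta,z)$, so the rare states contribute at most $16e^{-\bar s}\le16e^{-\ell}$. Summing over $i$ proves (E.2). ∎
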